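# A SHORT STABILITY PROOF FOR THE ARROWHEAD DIVIDE-AND-CONQUER ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The divide-and-conquer algorithm of Gu and Eisenstat replaces a symmetric arrowhead matrix by one that has the computed eigenvalues as its exact eigenvalues. Their main theorem says that, after deflation, the two matrices are close whenever the computed eigenvalues interlace the poles and pass a stopping test. We give a short, self-contained proof that recovers their bounds with their constants. It rests on one observation: the scaled residuals of the secular equation are the coordinates, in an orthonormal basis, of a vector that dominates the backward error. The proof needs distinct poles, nonzero border entries, and a small stopping tolerance, but no deflation threshold.

**Key words.** arrowhead matrix, secular equation, backward stability, divide-and-conquer

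**AMS subject classifications.** 65F15, 65G50

## 1. Introduction

Given an $n\times n$ *symmetric arrowhead matrix*

$$H=\begin{pmatrix}\alpha&z^T\\ z&D\end{pmatrix},\qquad D=\operatorname{diag}(d_2,\dots,d_n),\quad z=(z_2,\dots,z_n)^T,$$

with $n\ge2$, $d_2<\dots<d_n$, and all $z_j\neq0$, we want its eigenvalues $\lambda_1<\dots<\lambda_n$ and a numerically orthogonal set of eigenvectors. This is the central step in the *arrowhead divide-and-conquer* algorithm (ADC) of Gu and Eisenstat [6] for symmetric tridiagonal matrices.

ADC finds approximations $\hat\lambda_i$ that interlace the $d_j$ and pass a stopping test with tolerance $\eta n$, where $\eta$ is of the order of the machine precision $\epsilon$. It then replaces $\alpha$ and $z$ by values $\hat\alpha$ and $\hat z$ for which the new matrix $\hat H$ has exactly the eigenvalues $\hat\lambda_i$, and returns the eigenvectors of $\hat H$. Stability therefore depends on $\hat H$ being near $H$. The main result of [6], proved there in §3.3, is that if $\eta n<1/100$ and all $|z_j|\ge6\eta n^2\|H\|$, then

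$$|\hat\lambda_i-\lambda_i|\le\frac{4\eta n\|H\|}{1-\eta n},\qquad |\hat\alpha-\alpha|\le\frac{4\eta n^2\|H\|}{1-\eta n},\qquad |\hat z_j-z_j|\le6\eta n^2\|H\|.\tag{1}$$

In this paper we give a simpler proof of (1).

The simplest earlier proof that we know is the one in [6], which parallels the rank-one analysis in [5]. It first bounds $\hat\lambda_i-\lambda_i$ absolutely. It then bounds the same error relative to every distance $|d_j-\lambda_i|$. Finally, it carries these relative errors through a product formula for $\hat z_j$. The relative bounds are proportional to $1/|z_j|$, so a deflation threshold is needed to control the product.

Borges and Gragg [3] obtained results similar to those of [6]. Musco, Musco, and Sidford [9] work through the error analysis of the recursion, and Sobczyk [11] analyzes the multipole-accelerated algorithm in the Real RAM model.¹ Jakovčević Stor, Slapničar, and Barlow [7] avoid $\hat H$ by using a different algorithm, which sometimes needs doubled precision.

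In contrast to [6], we bound $\hat H-H$ without using the exact eigenvalues of $H$, relative errors, perturbed products, or a deflation threshold. We instead use the orthogonality of the eigenvectors of $\hat H$. This also gives more. When $\eta n\log_2n$ is small, a short additional step yields $\|\hat H-H\|=O(\eta n\log_2n)\|H\|$, whereas (1) yields $O(\eta n^{5/2})\|H\|$. Up to the logarithm, this is the growth that Gu and Eisenstat expected to see in practice.

Section 2 describes the method and proves the two classical facts behind it; §3 proves (1), with the main argument in §3.1; and §4 derives the stability of ADC, for a root-finder that meets the stopping test and with ordinary matrix multiplication. We do not revisit the running times or the multipole acceleration in [6].

Throughout, $\|\cdot\|$ is the 2-norm and $\|\cdot\|_F$ is the Frobenius norm. Absolute values of vectors and matrices, and inequalities between them, are entrywise. In §4, each arithmetic operation and square root has relative error at most $\epsilon$, and there is no overflow or underflow.

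¹ Our descriptions of [3] and [11] rely on the accounts in [6] and [13].

## 2. Rebuilding the matrix

The *secular function* of $H$ is

$$f(\lambda)=\lambda-\alpha+\sum_{j=2}^n\frac{z_j^2}{d_j-\lambda},$$

and the $d_j$ are its *poles*. The first lemma reads the spectral decomposition of $H$ from $f$.

**LEMMA 2.1** (see Wilkinson [12], O'Leary and Stewart [10]). *The eigenvalues of $H$ are the zeros of $f$, and $\lambda_1<d_2<\lambda_2<\dots<d_n<\lambda_n$. An eigenvector for $\lambda_i$ is $x(\lambda_i)$, where*

$$x(\lambda)=\Bigl(-1,\frac{z_2}{d_2-\lambda},\dots,\frac{z_n}{d_n-\lambda}\Bigr)^T.$$

*Proof.* The poles cut the real line into $n$ open intervals. On each of them $f$ increases from $-\infty$ to $+\infty$, and so has exactly one zero. Since $(H-\lambda I)x(\lambda)=f(\lambda)e_1$, these $n$ zeros are the eigenvalues. ∎

The second lemma goes in the opposite direction.

**LEMMA 2.2** (Boley and Golub [2]). *If*

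$$\hat\lambda_1<d_2<\hat\lambda_2<\dots<d_n<\hat\lambda_n,\tag{2}$$

*then the $\hat\lambda_i$ are the eigenvalues of a matrix*

$$\hat H=\begin{pmatrix}\hat\alpha&\hat z^T\\ \hat z&D\end{pmatrix}\quad\text{with } \hat z_jz_j>0 \text{ for all } j.$$

*Proof.* Let $p(\lambda)=\prod_{i=1}^n(\lambda-\hat\lambda_i)$ and $q(\lambda)=\prod_{j=2}^n(\lambda-d_j)$. By partial fractions, for some real $\hat\alpha$,

$$\frac{p(\lambda)}{q(\lambda)}=\lambda-\hat\alpha+\sum_{j=2}^n\frac{r_j}{d_j-\lambda},\qquad r_j=-\frac{\prod_{i}(d_j-\hat\lambda_i)}{\prod_{k\ne j}(d_j-d_k)}.\tag{3}$$

The products in $r_j$ have $n-j+1$ and $n-j$ negative factors, respectively, so $r_j>0$. Take $\hat z_j=\operatorname{sign}(z_j)\sqrt{r_j}$. Then $p/q$ is the secular function of $\hat H$, and Lemma 2.1 applies. ∎

**2.1. Accepting the eigenvalues.** ADC stores $\hat\lambda_i$ as an unevaluated sum $\sigma_i+\hat\mu_i$, where $\sigma_i$ is a nearest pole. The approximations are required to satisfy (2) and the stopping test

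$$|f(\hat\lambda_i)|\le\rho\Bigl(|\hat\mu_i|+|\sigma_i-\alpha|+\sum_{j=2}^n\frac{z_j^2}{|d_j-\hat\lambda_i|}\Bigr).\tag{4}$$

With $\rho=\eta n$ this is criterion (9) of [6], where the last sum is written $|\psi_i|+|\phi_i|$. Since $|\sigma_i|\le\|H\|$, the test implies

$$|f(\hat\lambda_i)|\le\rho\Bigl(2\|H\|+|\hat\lambda_i|+|\alpha|+\sum_{j=2}^n\frac{z_j^2}{|d_j-\hat\lambda_i|}\Bigr).\tag{5}$$

Section 3 uses the test only through (5).

**2.2. Forming the eigenvectors.** By Lemma 2.1, $\hat H$ has the unit eigenvectors

$$\hat u_i=c_i\Bigl(-1,\frac{\hat z_2}{d_2-\hat\lambda_i},\dots,\frac{\hat z_n}{d_n-\hat\lambda_i}\Bigr)^T,\qquad c_i>0.\tag{6}$$

Since $\hat H$ is symmetric and its eigenvalues are distinct, $\hat U=(\hat u_1,\dots,\hat u_n)$ is orthogonal. (See Fasino [4] for the related orthogonal Cauchy-like matrices.) Its first row shows that $c=(c_1,\dots,c_n)^T$ is a unit vector. We write

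$$\kappa=\bigl\|\,|\hat U|\,\bigr\|\le\|\hat U\|_F=\sqrt n.$$

## 3. Proving stability

**3.1. Bounding the backward error.** Let $h=(\alpha,z^T)^T$ and $\hat h=(\hat\alpha,\hat z^T)^T$ be the first columns of $H$ and $\hat H$. Then $\|h\|\le\|H\|$ and $\|\hat H-H\|\le\|\hat H-H\|_F\le\sqrt2\,\|\hat h-h\|$.

**THEOREM 3.1.** *If the $\hat\lambda_i$ satisfy (2) and (4), and $(\kappa+1)\rho<1$, then*

$$\|\hat h-h\|\le\frac{(\kappa+3)\rho}{1-(\kappa+1)\rho}\,\|H\|.$$

*Proof.* Put

$$w=\Bigl(\alpha,\frac{z_2^2}{\hat z_2},\dots,\frac{z_n^2}{\hat z_n}\Bigr)^T,\qquad\Delta=\|w-\hat h\|.$$

The numbers $z_j$, $\hat z_j$, and $z_j^2/\hat z_j$ have the same sign, and in absolute value the first is the geometric mean of the other two. Thus every entry of $h$ lies between the corresponding entries of $\hat h$ and $w$, and

$$\|\hat h-h\|\le\Delta,\qquad\|w-h\|\le\Delta.\tag{7}$$

The first row of $\hat H\hat u_i=\hat\lambda_i\hat u_i$ reads $\hat u_i^T\hat h=-c_i\hat\lambda_i$, while (6) gives $\hat u_i^Tw=c_i(f(\hat\lambda_i)-\hat\lambda_i)$. Subtracting, we get

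$$\hat u_i^T(w-\hat h)=c_if(\hat\lambda_i).$$

Hence (5), multiplied by $c_i$, is the $i$th row of

$$|\hat U^T(w-\hat h)|\le\rho\bigl(2\|H\|\,c+|\hat U^T\hat h|+|\hat U|^T|w|\bigr).$$

Take norms, and use first the orthogonality of $\hat U$ and then (7):

$$\Delta\le\rho\bigl(2\|H\|+\|\hat h\|+\kappa\|w\|\bigr)\le\rho\bigl((\kappa+3)\|H\|+(\kappa+1)\Delta\bigr).$$

Solving for $\Delta$ and applying (7) completes the proof. ∎

We now recover the last two bounds in (1). Let $\rho=\eta n$. Since $|z_j|\le\|H\|$, the hypothesis $|z_j|\ge6\eta n^2\|H\|$ forces $n\rho\le1/6$, and this is all that we need from it. As $\kappa\le n$ and $n\ge2$, we have $(\kappa+1)\rho\le3n\rho/2\le1/4$ and $\kappa+3\le5n/2$. Therefore

$$\sqrt{|\hat\alpha-\alpha|^2+\|\hat z-z\|^2}\le\tfrac{10}{3}\,\eta n^2\|H\|,$$

which implies both bounds.

**3.2. Bounding the eigenvalue errors.** The first bound in (1) is no longer needed for stability, but we recover it as well. We use the familiar device of absorbing the residual of a single root into the data (cf. [10]).

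**PROPOSITION 3.2.** *If the $\hat\lambda_i$ satisfy (2) and (4), and $\rho<1$, then $|\hat\lambda_i-\lambda_i|\le4\rho\|H\|/(1-\rho)$ for all $i$.*

*Proof.* Fix $i$, and write $f(\hat\lambda_i)$ as $\theta$ times the expression in parentheses in (5), so that $|\theta|\le\rho$. This equation says that $\hat\lambda_i$ is a zero of the secular function of the arrowhead matrix $H'$ with the same $D$ and with

$$\alpha'=\alpha+\theta\bigl(2\|H\|+|\hat\lambda_i|+|\alpha|\bigr),\qquad z_j'=z_j\sqrt{1-\theta\operatorname{sign}(d_j-\hat\lambda_i)}.$$

By (2) and Lemma 2.1, $\hat\lambda_i$ is the $i$th eigenvalue of $H'$.

Suppose that $\rho\le3/4$. Then $|z_j'-z_j|\le\rho|z_j|/(1+\sqrt{1-\rho})\le\rho|z_j|/\sqrt2$. So $H'-H$ is $\theta(2\|H\|+|\hat\lambda_i|)e_1e_1^T$ plus a matrix of Frobenius norm at most $\rho\|h\|$. By Weyl's inequality, the $i$th eigenvalues of two symmetric matrices differ by at most the norm of their difference. Thus

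$$|\hat\lambda_i-\lambda_i|\le\rho\bigl(3\|H\|+|\hat\lambda_i|\bigr)\le\rho\bigl(4\|H\|+|\hat\lambda_i-\lambda_i|\bigr),$$

which is the claim.

The range $3/4<\rho<1$, which (1) does not need, is also easy. If $\hat\lambda_i\in[\lambda_1,\lambda_n]$, the error is at most $2\|H\|$. Otherwise $\theta$ and $d_j-\hat\lambda_i$ have opposite signs for all $j$, so $|z_j'-z_j|\le\rho|z_j|/2$ and the same estimate applies. ∎

This completes the proof of (1).

**3.3. Replacing $\sqrt n$ by a logarithm.** The following refinement is optional. It applies the standard halving argument for triangular truncation, whose logarithmic growth is classical (Kwapień and Pełczyński [8]; see also Bhatia [1]).

**LEMMA 3.3.** *If (2) holds, then $\kappa\le1+\lceil\log_2n\rceil$.*

*Proof.* For a square matrix $A$, let $S(A)$ be the result of negating the entries on and above the diagonal. Let $V$ be the orthogonal matrix obtained by multiplying row $j$ of $\hat U$ by $\operatorname{sign}(z_j)$, for $j\ge2$. By (2) and (6), $V$ is positive below the diagonal and negative elsewhere, so $|\hat U|=S(V)$.

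It suffices to show that $\|S(A)\|\le(1+\lceil\log_2m\rceil)\|A\|$ for every $A$ of order $m$. This is clear for $m=1$. Otherwise, partition $A$ with diagonal blocks of orders $\lceil m/2\rceil$ and $\lfloor m/2\rfloor$:

$$S(A)=\begin{pmatrix}S(A_{11})&0\\0&S(A_{22})\end{pmatrix}+\begin{pmatrix}0&-A_{12}\\A_{21}&0\end{pmatrix}.$$

The first term has norm at most $\lceil\log_2m\rceil\|A\|$ by induction, and the second has norm at most $\|A\|$. ∎

Thus if (2) and (4) hold with $\rho=\eta n$, and $\eta n(2+\lceil\log_2n\rceil)\le1/2$, then Theorem 3.1 gives

$$\|\hat H-H\|\le2\sqrt2\,\eta n\bigl(4+\lceil\log_2n\rceil\bigr)\|H\|.$$

## 4. Returning to the tridiagonal problem

In this section we supply the routine steps from Theorem 3.1 to the stability of ADC. They follow [6] (see also [9]), and we claim no novelty for them. We take $\rho=\eta n$ with $\eta=O(\epsilon)$.

We say that a computed pair $(\tilde X,\tilde\Lambda)$, with $\tilde\Lambda$ diagonal, has *error at most $\delta$* for a symmetric matrix $A$ if some orthogonal $X$ satisfies

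$$\|\tilde X-X\|\le\delta,\qquad\|A-X\tilde\Lambda X^T\|\le\delta\|A\|.$$

For $\delta\le1$ this gives $\tilde X^T\tilde X=I+O(\delta)$ and $A=\tilde X\tilde\Lambda\tilde X^T+O(\delta\|A\|)$, which is the form of stability used in [6].

**4.1. Rounding errors.** Assume that $\kappa n\epsilon$ is sufficiently small. Since $\sigma_i$ is a nearest pole, $|d_j-\sigma_i|\le2|d_j-\hat\lambda_i|$. Hence $d_j-\hat\lambda_i$, evaluated as $(d_j-\sigma_i)-\hat\mu_i$, has relative error at most $3\epsilon+2\epsilon^2$. This has two consequences.

First, every term of

$$f(\hat\lambda_i)=\hat\mu_i+(\sigma_i-\alpha)+\sum_{j=2}^n\frac{z_j^2}{d_j-\hat\lambda_i}$$

is computed with relative error $O(\epsilon)$. So passing the test (4) in floating point implies that it holds exactly with tolerance $\rho+O(n\epsilon)$. This changes only the constant in $\eta$.

Second, once the differences are known, the formulas for $\hat z_j$ and $\hat u_i$ in (3) and (6) involve only products, quotients, square roots, and sums of positive numbers. The computed eigenvector matrix therefore satisfies $|\tilde U-\hat U|\le O(n\epsilon)|\hat U|$, and so $\|\tilde U-\hat U\|=O(\kappa n\epsilon)$.

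Rounding the sums $\sigma_i+\hat\mu_i$ moves the eigenvalues by at most $\epsilon\|\hat H\|$. By Theorem 3.1, the computed decomposition of $H$ has error $O(\kappa n\epsilon)$.

**4.2. Deflation and recursion.** A general arrowhead matrix $H$ of order $m$ is first *deflated* with a tolerance $\tau>0$. If $|z_j|<\tau\|H\|$, then $z_j$ is set to zero. If $|d_i-d_j|<\tau\|H\|$ for some $i\ne j$, then a plane rotation annihilates $z_i$, and the resulting $(i,j)$ and $(j,i)$ entries, of size at most $|d_i-d_j|/2$, are dropped.

Each step splits off one eigenvalue. Up to an exact orthogonal similarity, it perturbs the matrix by $O((\tau+\epsilon)\|H\|)$, and applying its rotation to the eigenvectors adds an error $O(\epsilon)$. After fewer than $m$ steps and a sort, what remains is trivial or has distinct poles and a nonzero border. By §4.1 and $\kappa\le\sqrt m$, the total error is $O(m\tau+m^{3/2}\epsilon)$ whenever this quantity is small.

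ADC splits a symmetric tridiagonal matrix of order $m$ at its middle row:

$$T=\begin{pmatrix}T_1&\beta e_k&0\\ \beta e_k^T&\alpha&\beta'e_1^T\\0&\beta'e_1&T_2\end{pmatrix},\qquad k=\lfloor m/2\rfloor.$$

It recursively computes pairs $(\tilde Q_i,D_i)$ for the $T_i$ and forms

$$\tilde Q=\begin{pmatrix}0&\tilde Q_1&0\\1&0&0\\0&0&\tilde Q_2\end{pmatrix},\qquad D=\begin{pmatrix}D_1&0\\0&D_2\end{pmatrix},\qquad z=\begin{pmatrix}\beta\tilde Q_1^Te_k\\ \beta'\tilde Q_2^Te_1\end{pmatrix}.$$

It then computes a pair $(\tilde U,\tilde\Lambda)$ for the arrowhead matrix $H$ defined by $\alpha$, $z$, and $D$, and returns $(\tilde Q\tilde U,\tilde\Lambda)$.

**COROLLARY 4.1.** *Apply ADC, with ordinary matrix multiplication, to a symmetric tridiagonal matrix of order $N\ge2$. Suppose that*

- *the root-finder always meets the requirements of §2.1, with $\rho=\eta n$ and $\eta=O(\epsilon)$;*
- *every deflation tolerance is at most $\tau$;*
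- *the subproblems of bounded order that end the recursion are solved with error $O(\epsilon)$.*

*If $N^2\epsilon+N\tau\log_2N$ is sufficiently small, then the result has error $O(N^2\epsilon+N\tau\log_2N)$.*

*Proof.* Consider a subproblem $T$ of order $m$ whose halves have error at most $\delta\le1$, with associated orthogonal matrices $Q_i$. Form $Q$ from the $Q_i$ as $\tilde Q$ is formed from the $\tilde Q_i$.

The corner entry of $Q^TTQ-H$ is zero, and its trailing block has norm at most $\delta\|T\|$. Since $\beta^2+\beta'^2\le\|T\|^2$, its border has norm at most $(\delta+O(\epsilon))\|T\|$. Thus

$$\|Q^TTQ-H\|\le(2\delta+O(\epsilon))\|T\|.$$

Let $U$ be the orthogonal matrix associated with $\tilde U$. We have $\|\tilde Q-Q\|\le\delta$, and the rounding error in $\tilde Q\tilde U$ has norm $O(m^2\epsilon)$. Taking $X=QU$, we see that the returned pair has error at most $2\delta+O(m\tau+m^2\epsilon)$.

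Subproblems at depth $l$ have order at most $N/2^l$. The final error is therefore

$$O\Bigl(N\epsilon+\sum_{0\le l\le\log_2N}2^l\bigl(2^{-l}N\tau+4^{-l}N^2\epsilon\bigr)\Bigr)=O(N^2\epsilon+N\tau\log_2N).$$

By induction, the smallness hypothesis keeps $\delta\le1$ at every stage. ∎

**Acknowledgment.** The algorithm, the stopping test, the idea of computing the eigenvectors from $\hat H$, and the bounds (1) are due to Gu and Eisenstat [5], [6]. The contribution of this paper is the argument of §3.1 and the sharper bounds that follow from it.
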